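\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rn}[1]{\|#1\|_{(r)}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Max-Diversity Matrix Learning:\\ Optimal Query Bounds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many matrix-vector products are needed to approximate an unknown matrix as well as the best member of a finite family $\cF$, up to a factor $1+\epsilon$ in Frobenius norm. The known method that uses about $\sqrt{\log|\cF|}$ queries is adaptive and has the factor $3+\epsilon$. We show that $\mathcal O(\sqrt{\log|\cF|/\epsilon})$ non-adaptive queries give the factor $1+\epsilon$. The output is the average of two members of $\cF$, the second of which is rewarded for being far from the first. If a single member must be returned, $\mathcal O(\sqrt{\log|\cF|}/\epsilon)$ queries suffice. Both bounds are optimal up to constants, the first among all algorithms with output in the span of $\cF$. For linear families of dimension $q$ we obtain the optimal bound $\mathcal O(\sqrt{q/\epsilon})$ in polynomial time.
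\end{abstract}

\section{Introduction}
Many large matrices in machine learning and scientific computing, such as Hessians and solution operators of differential equations, are never formed explicitly. They are available only through matrix-vector products (matvecs), each of which may cost a pass over the data or a full simulation. Learning a structured approximation from few matvecs has therefore been studied for low-rank matrices \cite{hmt,cw,tyuc}, sparse matrices \cite{fixed,mr} and other classes \cite{ht}.

This paper treats general families. Given a known family $\cF\subset\mathbb R^{n\times n}$ and queries $x\mapsto Ax$ and $x\mapsto A^\top x$ to an unknown matrix $A$, the task is to find $\hat B$ with
\begin{align}\label{goal}
\|A-\hat B\|_F\le(1+\epsilon)\,\opt,\qquad \opt=\min_{B\in\cF}\|A-B\|_F .
\end{align}
An algorithm is \emph{proper} if $\hat B\in\cF$. It is \emph{non-adaptive} if it chooses all queries before seeing any answer.

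For finite $\cF$, a one-sided Gaussian sketch and a union bound solve \eqref{goal} with $\mathcal O(\log|\cF|/\epsilon^2)$ queries. Amsel et al.\ \cite{amsel} discovered that two-sided queries give an almost quadratic saving. For fixed $\epsilon$, they use $\tilde{\mathcal O}(\sqrt{\log|\cF|})$ adaptive queries to find $\hat B\in\cF$ with
\begin{align*}
\|A-\hat B\|_F\le(3+\epsilon)\,\opt .
\end{align*}
Their result leaves open whether the saving is compatible with the factor $1+\epsilon$, what the dependence on $\epsilon$ then is, and whether adaptivity is needed.

Our starting point is the analysis of distributed learning by Liu, Li and Wang \cite{llw}. They observe that a strongly convex risk, evaluated at an average of estimates, is smaller than the average risk by a multiple of the \emph{diversity} of the estimates. They then reward each estimate for its distance from the others. The risk $\|A-B\|_F^2$ is strongly convex in $B$, and we construct a sketch whose leading error term can be absorbed by this diversity.

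We make two contributions. The first answers the three questions above. With constant success probability, the query complexity of \eqref{goal} is
\begin{align}\label{rates}
\Theta\left(\sqrt{\frac{\log|\cF|}{\epsilon}}\right)\ \text{for an average of two members},\qquad
\Theta\left(\frac{\sqrt{\log|\cF|}}{\epsilon}\right)\ \text{for a single member}.
\end{align}
The upper bounds are non-adaptive, and the lower bounds allow adaptivity. Combining more than two members does not improve the first rate. Both rates are attained by one max-diversity sketching algorithm (MDS), which builds a surrogate $\hat A$ of $A$ and computes
\begin{align}\label{pair}
B_1=\argmin_{B\in\cF}\|\hat A-B\|_F^2,\qquad
B_2=\argmin_{B\in\cF}\ \|\hat A-B\|_F^2-\tfrac14\|B-B_1\|_F^2 .
\end{align}
The second contribution concerns infinite families. We obtain \eqref{goal}, with no additive error, for sparse matrices of unknown support and for all linear families.

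Section II states the bounds and compares them with earlier work. Section III gives the algorithms, and Section IV concludes. The proofs are collected in Section V.

\section{Error Analysis of Matrix Learning}
\subsection{Assumptions}
We write $\langle X,Y\rangle=\tr(X^\top Y)$, and $\|X\|_2$ for the spectral norm. A Gaussian matrix has independent $N(0,1)$ entries. Throughout, $0<\epsilon\le1$. The risk, its empirical version and the best member are
\begin{align*}
R(B)=\|A-B\|_F^2,\qquad \hat R(B)=\|\hat A-B\|_F^2,\qquad B_\ast\in\argmin_{B\in\cF}R(B).
\end{align*}

\begin{assumption}\label{as1}
The matrix $A$ and the family $\cF$ are fixed independently of the algorithm's randomness. Queries are answered exactly.
\end{assumption}
\begin{assumption}\label{as2}
The family $\cF$ is finite, with $|\cF|\ge2$.
\end{assumption}

Assumption \ref{as1} is in force everywhere. Assumption \ref{as2} is dropped in Sections \ref{sec-sparse} and \ref{sec-linear}. We assume nothing about the norms or ranks of the matrices, and no estimate of $\opt$ is needed.

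\subsection{Faster Rates for Finite Families}
\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $0<\delta<1$ and $u=\log(8|\cF|/\delta)$. Take an integer $r\ge\max\{4\sqrt u,\,2\log(16/\delta)\}$ and put
\begin{align*}
\nu=\frac{3000\sqrt u}{r}\,\opt .
\end{align*}
Algorithm \ref{alg1} computes $\hat A$ from $44r$ non-adaptive queries. With probability at least $1-\delta$, for all $m\ge1$ and all $B_1,\dots,B_m\in\cF$, the average $\bar B=\frac1m\sum_iB_i$ satisfies
\begin{align}\label{riskbound}
R(\bar B)-R(B_\ast)\le\frac1m\sum_{i=1}^m\Big[\hat R(B_i)-\hat R(B_\ast)+2\nu\|B_i-B_\ast\|_F\Big]-\Delta_{\bar B},
\end{align}
where $\Delta_{\bar B}=\frac1{2m^2}\sum_{i,j=1}^m\|B_i-B_j\|_F^2$ is the diversity.
\end{theorem}

The error term in \eqref{riskbound} is linear in the distances, whereas the diversity is quadratic. A single member pays an error of order $\nu\cdot\opt$. A suitably diverse pair pays only an error of order $\nu^2$.

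\begin{corollary}\label{cor1}
On the event of Theorem \ref{main}, the pair \eqref{pair} and its average $\bar B$ satisfy
\begin{align}\label{twobounds}
\|A-\bar B\|_F^2\le\opt^2+10\nu^2,\qquad \|A-B_1\|_F\le\opt+2\nu .
\end{align}
Hence \eqref{goal} holds with probability at least $1-\delta$ for $\bar B$ and for $B_1$ after, respectively,
\begin{align*}
\mathcal O\left(\sqrt{\frac{u}{\epsilon}}+\log\frac1\delta\right)
\qquad\text{and}\qquad
\mathcal O\left(\frac{\sqrt u}{\epsilon}+\log\frac1\delta\right)
\end{align*}
non-adaptive queries.
\end{corollary}

We now turn to two infinite families, one nonconvex and one convex.

\subsection{Sparse Matrices}\label{sec-sparse}
\begin{corollary}\label{cor2}
Let $n\ge2$, and let $\cF$ consist of all $n\times n$ matrices with at most $s\ge1$ nonzero entries, in arbitrary positions. With $\mathcal O(\sqrt{s\log(n)/\epsilon})$ non-adaptive queries, Algorithm \ref{alg1} returns a matrix $\bar B$ with at most $2s$ nonzero entries that satisfies \eqref{goal} with probability at least $2/3$.
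\end{corollary}

\subsection{Linear Families}\label{sec-linear}
A linear family contains its own averages, so it needs no diversity step. However, discretizing it would introduce an additive error and a logarithmic factor. A separate algorithm avoids both.

\begin{theorem}\label{linear}
Let $\cF$ be a linear space of dimension $q\ge1$, and let $r$ be a power of two with $r^2\ge128q$. Algorithm \ref{alg2} makes at most $4r$ non-adaptive queries and returns $\hat B\in\cF$ with
\begin{align*}
\E\,\|A-\hat B\|_F^2\le\left(1+\frac{40q}{r^2}\right)\opt^2 .
\end{align*}
In particular, $\mathcal O(\sqrt{q/\epsilon})$ queries give \eqref{goal} with probability at least $2/3$.
\end{theorem}

\subsection{Optimality}
\begin{theorem}\label{lower}
There are absolute constants $c,N_0,q_0>0$ with the following property. Let $\epsilon\le1/10$, $N\ge N_0$ and $q\ge q_0$. In each case below there are a size $n$ and a family $\cF\subset\mathbb R^{n\times n}$ such that every randomized adaptive algorithm that makes at most $T$ queries, and achieves \eqref{goal} with probability at least $2/3$ for every $A$, obeys the stated bound.
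\begin{enumerate}
\item[(i)] $|\cF|\le N$ and the output lies in $\operatorname{span}\cF$: \ $T\ge c\sqrt{\log(N)/\epsilon}$.
\item[(ii)] $\cF$ is linear, $\dim\cF\le q$, and the output lies in $\cF$: \ $T\ge c\sqrt{q/\epsilon}$.
\item[(iii)] $|\cF|\le N$ and the output lies in $\cF$: \ $T\ge c\sqrt{\log N}/\epsilon$.
\end{enumerate}
\end{theorem}

Together with Corollary \ref{cor1}, this proves \eqref{rates}. By (iii), no better sketch or selection rule can replace the averaging step.

\subsection{Comparison with Related Work}
The closest work is \cite{amsel}. For finite families and constant success probability, the bounds compare as follows.
\begin{center}
\begin{tabular}{lllll}
\toprule
Method & Factor & Queries & Adaptive & Output\\
\midrule
One-sided sketch & $1+\epsilon$ & $\mathcal O(\log|\cF|/\epsilon^2)$ & no & one member\\
Amsel et al.\ \cite{amsel} & $3+\epsilon$ & $\tilde{\mathcal O}(\sqrt{\log|\cF|})$ for fixed $\epsilon$ & yes & one member\\
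MDS & $1+\epsilon$ & $\mathcal O(\sqrt{\log|\cF|}/\epsilon)$ & no & one member\\
MDS & $1+\epsilon$ & $\mathcal O(\sqrt{\log|\cF|/\epsilon})$ & no & average of two\\
\bottomrule
\end{tabular}
\end{center}

The necessity of $\Omega(\sqrt{\log|\cF|})$ queries for a constant factor is proved in \cite{amsel}. Theorem \ref{lower} adds the dependence on $\epsilon$ and separates the two kinds of output. For linear families, \cite{amsel} obtains a constant factor with $\tilde{\mathcal O}(\sqrt q)$ queries by passing to an exponentially large cover. Theorem \ref{linear} has the factor $1+\epsilon$, no logarithms and polynomial running time.

Particular families can be easier than the worst case. A known sparsity pattern with $s$ entries per row needs only $\mathcal O(s/\epsilon)$ queries \cite{fixed}, and nearly instance-optimal bounds for known patterns appear in \cite{mr}. The matching $\Omega(s/\epsilon)$ bound of \cite{fixed} is a precursor of Theorem \ref{lower}(ii).

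\section{Max-Diversity Sketching (MDS)}
\subsection{Finite Families}
Let $t_r(X)=(\sum_{i>r}\sigma_i(X)^2)^{1/2}$ be the Frobenius distance from $X$ to the matrices of rank at most $r$.

Algorithm \ref{alg1} starts by minimizing a one-sided sketch with $r$ columns. When $r$ is of order $\sqrt{\log|\cF|}$, the minimizer $B_0$ can be very far from $A$. The observation that removes adaptivity is that \emph{its error is nevertheless almost of low rank}: $t_r(A-B_0)=\mathcal O(\opt)$. An independent low-rank sketch then repairs $B_0$. It can be drawn in advance, because products with $B_0$ cost no queries. The remaining residual has a small spectral norm, and one more sketch estimates it without bias.

\begin{algorithm}[h]
\caption{Max-Diversity Sketching (\texttt{MDS})}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cF$, $r$.
\STATE Draw independent Gaussian $G_0,G\in\mathbb R^{n\times r}$, $\Omega\in\mathbb R^{n\times12r}$ and $\Psi\in\mathbb R^{n\times30r}$. Query $AG_0$, $AG$, $A\Omega$ and $A^\top\Psi$.
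\STATE Let $B_0=\argmin_{B\in\cF}\|(A-B)G_0\|_F$. Write $X=A-B_0$.
\STATE Let $Q$ be an orthonormal basis of the range of $X\Omega$, and $\hat X=Q(\Psi^\top Q)^+\Psi^\top X$. Write $W=X-\hat X$.
\STATE Set $\hat A=B_0+\hat X+\frac1r(WG)G^\top$.
\STATE Compute $B_1$ and $B_2$ by \eqref{pair}.
\STATE \textbf{Output}: $\bar B=(B_1+B_2)/2$, or $B_1$ if a member of $\cF$ is required.
\end{algorithmic}
\end{algorithm}

The matrices $X$ and $W$ enter only through $X\Omega$, $\Psi^\top X$ and $WG$, all of which are computable from the answers in step 2. Ties are broken arbitrarily. Completing the square shows that $B_2$ is the member of $\cF$ nearest to $(4\hat A-B_1)/3$.

\begin{remark}
The objective for $B_2$ is a two-member, squared-distance form of the objective in \cite{llw}. Two-step rules of this kind are known in statistical aggregation, notably the star estimator \cite{audibert} and the midpoint estimator \cite{krv}, and our calculation for the pair parallels theirs. Step 4 is the single-pass low-rank approximation of \cite{cw,tyuc}. Following deflation by an unbiased sketch, as both of our algorithms do, is the idea of Hutch++ \cite{hutch}. The new ingredients are the guarantee for step 3 and the sub-Gaussian error bound for step 5.
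\end{remark}

\subsection{Linear Families}
Algorithm \ref{alg2} solves a sketched least-squares problem in the directions where the sketch is well conditioned. It then repeats on the few remaining directions with half the budget. The spaces $\cL_j$ and the sketches do not depend on $A$, so all queries can be issued together.

\begin{algorithm}[h]
\caption{Recursive Sketching for Linear Families}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a linear space $\cF$, $r$. Set $\cL_0=\cF$, $C_0=0$, $j=0$.
\WHILE{$q_j:=\dim\cL_j>0$}
\STATE Set $r_j=2^{-j}r$. Let $P_1,\dots,P_{q_j}$ be an orthonormal basis of $\cL_j$, and $\cP$ the orthogonal projection onto $\cL_j$.
\STATE Let $\Pi$ project onto the top $\min\{r_j,n\}$ eigenvectors of $\Sigma=\sum_iP_iP_i^\top$.
\STATE Draw a Gaussian $G\in\mathbb R^{n\times r_j}$ and define $\cT(Y)=\Pi Y+\frac1{r_j}(I-\Pi)YGG^\top$. Let $\cM$ be the self-adjoint operator $\cP\cT$ on $\cL_j$. Let $\cL_{j+1}$ be the span of its eigenvectors with eigenvalue below $1/2$.
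\STATE If $\dim\cL_{j+1}>q_j/8$, return to step 5.
\STATE Let $\cM^\sharp$ vanish on $\cL_{j+1}$ and invert $\cM$ on $\cL_j\cap\cL_{j+1}^\perp$.
\STATE Obtain $\Pi A$ and $AG$ with at most $2r_j$ queries. Set $C_{j+1}=C_j+\cM^\sharp\cP\cT(A-C_j)$ and increase $j$ by one.
\ENDWHILE
\STATE \textbf{Output}: $\hat B=C_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
We may suppose $r\le n$, since $n$ queries reveal $A$.

\textbf{Finite families}: Step 3 of Algorithm \ref{alg1} takes $\mathcal O(|\cF|n^2r)$ arithmetic operations. Steps 4 and 5 take $\mathcal O(n^2r)$, and step 6 takes $\mathcal O(|\cF|n^2)$. The diversity step costs one more scan of $\cF$ and no queries.

\textbf{Linear families}: Algorithm \ref{alg2} has at most $1+\log_8q$ rounds, with at most two draws of $G$ per round in expectation. Each draw needs only matrix products and eigendecompositions of size polynomial in $n$ and $q$.

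\section{Conclusion}
We determined the number of matvecs needed for $(1+\epsilon)$-approximation by finite and by linear matrix families. Adaptivity does not help in the worst case, while averaging two diverse members saves a factor $\epsilon^{-1/2}$ over every proper method. The results are theoretical, and we have not optimized the constants. The lower bounds concern constant success probability and outputs in the span of the family. They do not cover unstructured outputs, which can also fit part of the residual $A-B_\ast$.

\section{Proof}
\subsection{The Key Idea}
For the quadratic risk, the diversity inequality of \cite{llw} has an exact form, the ambiguity decomposition of \cite{kv}:
\begin{align}\label{ambiguity}
R(\bar B)=\frac1m\sum_{i=1}^mR(B_i)-\Delta_{\bar B}.
\end{align}
Let $\xi=\hat A-A$. Expanding the squares gives
\begin{align*}
R(B)-R(B_\ast)=\hat R(B)-\hat R(B_\ast)+2\langle\xi,B-B_\ast\rangle .
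\end{align*}
Therefore \eqref{riskbound} follows from \eqref{ambiguity} once we show that
\begin{align}\label{noise}
|\langle\xi,B-B_\ast\rangle|\le\nu\|B-B_\ast\|_F\qquad\text{for all }B\in\cF .
\end{align}
We first show how the diversity absorbs this error.

\begin{proof}[Proof of Corollary \ref{cor1}]
Put $d_1=\|B_1-B_\ast\|_F$ and $d=\|B_1-B_2\|_F$. Then $\Delta_{\bar B}=d^2/4$ and $\|B_2-B_\ast\|_F\le d+d_1$. Comparing each minimizer in \eqref{pair} with $B_\ast$ gives
\begin{align*}
\hat R(B_1)-\hat R(B_\ast)\le0,\qquad \hat R(B_2)-\hat R(B_\ast)\le\frac{d^2-d_1^2}4 .
\end{align*}
By \eqref{riskbound} with $m=2$,
\begin{align*}
R(\bar B)-R(B_\ast)&\le\frac{d^2-d_1^2}8+\nu(2d_1+d)-\frac{d^2}4\\
&=\Big(2\nu d_1-\frac{d_1^2}8\Big)+\Big(\nu d-\frac{d^2}8\Big)\le8\nu^2+2\nu^2 .
\end{align*}
By \eqref{riskbound} with $m=1$,
\begin{align*}
\|A-B_1\|_F^2-\opt^2\le2\nu d_1\le2\nu\big(\|A-B_1\|_F+\opt\big).
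\end{align*}
These two inequalities prove \eqref{twobounds}. For \eqref{goal}, it suffices to require in addition that $r\ge3000\sqrt{5u/\epsilon}$ for $\bar B$, and $r\ge6000\sqrt u/\epsilon$ for $B_1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Define the norm
\begin{align*}
\rn{S}=\max\{\|S\|_F,\sqrt r\,\|S\|_2\}.
\end{align*}
It is invariant under transposition, and $\rn{S_1SS_2}\le\|S_1\|_2\rn{S}\|S_2\|_2$. We use one lemma for each of steps 3, 4 and 5. They are proved in the following subsections.

\begin{lemma}\label{coarse}
With probability at least $1-|\cF|e^{-r^2/16}-e^{-r/2}$, we have $t_r(A-B_0)\le\sqrt8\,\opt$.
\end{lemma}

\begin{lemma}\label{flat}
For every fixed $X$, with probability at least $1-6e^{-r/2}$, the matrix $\hat X$ of step 4 satisfies $\rn{X-\hat X}\le81\,t_r(X)$.
\end{lemma}

\begin{lemma}\label{subg}
Fix a matrix $W$, a finite set $\mathcal D$ of matrices and $u>0$. Let $G\in\mathbb R^{n\times r}$ be Gaussian and $\xi=W(GG^\top/r-I)$. With probability at least $1-e^{-r/2}-3|\mathcal D|e^{-u}$,
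\begin{align*}
|\langle\xi,D\rangle|\le\frac{13\sqrt u}{r}\,\rn{W}\|D\|_F\qquad\text{for all }D\in\mathcal D .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{coarse}, and then Lemma \ref{flat} conditionally on $G_0$. This gives $\rn{W}\le81\sqrt8\,\opt$.

Since $A=B_0+\hat X+W$, we have $\hat A-A=W(GG^\top/r-I)$, and $W$ is independent of $G$. Lemma \ref{subg} with $\mathcal D=\cF-B_\ast$ now gives \eqref{noise}, because $13\cdot81\sqrt8<3000$.

As $r^2/16\ge u$, the total failure probability is at most $4|\cF|e^{-u}+8e^{-r/2}\le\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{coarse}}
We use the following standard Gaussian estimates.

\begin{lemma}[\cite{hmt,ds,lm,blm}]\label{gauss}
Let $G\in\mathbb R^{n\times p}$ be Gaussian, let $S$ and $M$ be fixed, and let $v>0$. Each of (a)--(d) fails with probability at most $e^{-v}$, and (e) fails with probability at most $2e^{-v}$.
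\begin{enumerate}
\item[(a)] $\|SG\|_F\le\sqrt p\,\|S\|_F+\sqrt{2v}\,\|S\|_2$.
\item[(b)] $\|SG\|_2\le\|S\|_F+(\sqrt p+\sqrt{2v})\|S\|_2$.
\item[(c)] For a fixed $V$ with $k\le p$ orthonormal columns, $\sigma_k(V^\top G)\ge\sqrt p-\sqrt k-\sqrt{2v}$.
\item[(d)] For positive semidefinite $M$, $\tr(G^\top MG)\ge p\tr M-2\sqrt{pv}\,\|M\|_F$.
\item[(e)] For any square $M$, $|\tr(G^\top MG)-p\tr M|\le2\sqrt{pv}\,\|M\|_F+2v\|M\|_2$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) combine the expectation bounds and Gaussian concentration in \cite[Section 10]{hmt}. Part (c) is from \cite{ds}. Parts (d) and (e) are the tail bounds for weighted sums of chi-square variables \cite{lm,blm}, applied to the eigenvalues of the symmetric part of $M$.

\begin{proof}[Proof of Lemma \ref{coarse}]
Fix $B\in\cF$. Let $Y=A-B$ have singular values $\sigma_i$ and right singular vectors $v_i$. We claim that
\begin{align}\label{smallball}
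\Pr\Big[\|YG_0\|_F^2<\frac r2\,t_r(Y)^2\Big]\le e^{-r^2/16}.
\end{align}
We may assume $t_r(Y)>0$. Clip the spectrum at $\theta=t_r(Y)^2/r$, setting
\begin{align*}
M=\sum_i\min\{\sigma_i^2,\theta\}\,v_iv_i^\top\preceq Y^\top Y .
\end{align*}
If $\sigma_r^2\ge\theta$, the first $r$ eigenvalues of $M$ sum to $r\theta$. Otherwise the eigenvalues with $i>r$ are not clipped, and they sum to $r\theta$. In both cases $\tr M\ge r\theta=t_r(Y)^2$. Hence
\begin{align*}
\|M\|_F^2\le\theta\tr M\le(\tr M)^2/r .
\end{align*}
By Lemma \ref{gauss}(d) with $v=r^2/16$, outside an event of probability $e^{-v}$,
\begin{align*}
\|YG_0\|_F^2\ge\tr(G_0^\top MG_0)\ge(r-2\sqrt v)\tr M\ge\frac r2\,t_r(Y)^2 .
\end{align*}
This proves \eqref{smallball}.

By Lemma \ref{gauss}(a), with probability at least $1-e^{-r/2}$,
\begin{align}\label{upperstar}
\|(A-B_0)G_0\|_F\le\|(A-B_\ast)G_0\|_F\le2\sqrt r\,\opt .
\end{align}
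Combining this with a union bound of \eqref{smallball} over $\cF$ gives $t_r(A-B_0)^2\le8\,\opt^2$.
\end{proof}

\subsection{Proof of Lemma \ref{flat}}
\begin{proof}
The argument follows \cite{hmt,tyuc} and tracks both norms at once. Let $\Gamma$ be Gaussian with at most $30r$ columns, and let $S$ be fixed. Lemma \ref{gauss}(a) and (b) with $v=r/2$ show that, with probability at least $1-2e^{-r/2}$,
\begin{align}\label{mult}
\rn{S\Gamma}\le(\sqrt{30}+2)\sqrt r\,\rn{S}\le8\sqrt r\,\rn{S}.
\end{align}

Let $V$ contain the top $\min\{2r,n\}$ right singular vectors of $X$. Put $X_1=XVV^\top$ and $X_2=X-X_1$. Since $r\sigma_{2r+1}(X)^2\le t_r(X)^2$, we have $\rn{X_2}\le t_r(X)$.

Let $\Omega_1=V^\top\Omega$. Because $\sqrt{12}-\sqrt2-1>1$, Lemma \ref{gauss}(c) shows that $\Omega_1$ has full row rank and $\|\Omega_1^+\|_2\le r^{-1/2}$, except with probability $e^{-r/2}$. The columns of
\begin{align*}
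X\Omega\Omega_1^+V^\top=X_1+X_2\Omega\Omega_1^+V^\top
\end{align*}
lie in the range of $Q$. Therefore
\begin{align*}
Y:=(I-QQ^\top)X=(I-QQ^\top)(X_2-X_2\Omega\Omega_1^+V^\top).
\end{align*}
Applying \eqref{mult} to $X_2\Omega$ gives $\rn{Y}\le9\,t_r(X)$.

Now condition on $\Omega$. The matrix $Q$ has at most $12r$ columns, and $\sqrt{30}-\sqrt{12}-1>1$. So $\Psi^\top Q$ has full column rank and $\|(\Psi^\top Q)^+\|_2\le r^{-1/2}$, except with probability $e^{-r/2}$. Substituting $X=QQ^\top X+Y$ into the definition of $\hat X$ yields
\begin{align*}
X-\hat X=Y-Q(\Psi^\top Q)^+\Psi^\top Y .
\end{align*}
Applying \eqref{mult} to $Y^\top\Psi$ gives $\rn{X-\hat X}\le9\rn{Y}\le81\,t_r(X)$. The failure probabilities sum to $6e^{-r/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{subg}}
A direct use of Lemma \ref{gauss}(e) leaves a term of order $u/r^{3/2}$, which would force $r\ge u^{2/3}$. This term comes from the large singular values of $D$, so we treat them separately.

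\begin{proof}
Let $\tau=\rn{W}$. By Lemma \ref{gauss}(b), $\|WG\|_2\le3\tau$ except with probability $e^{-r/2}$. This event is the same for all $D$.

Fix $D\in\mathcal D$. By homogeneity, assume $\|D\|_F=1$. Let $k=\lfloor u/r\rfloor$, and let $V$ contain the top $\min\{k,n\}$ right singular vectors of $D$. Write $D_1=DVV^\top$ and $D_2=D-D_1$, with $D_1=0$ if $k=0$.

We have $\|D_2\|_2\le(k+1)^{-1/2}\le\sqrt{r/u}$. So $M=W^\top D_2$ satisfies $\|M\|_F\le\tau/\sqrt r$ and $\|M\|_2\le\tau/\sqrt u$. By Lemma \ref{gauss}(e), except with probability $2e^{-u}$,
\begin{align}\label{p1}
|\langle\xi,D_2\rangle|=\frac1r\big|\tr(G^\top MG)-r\tr M\big|\le\frac{4\tau\sqrt u}r .
\end{align}

The nuclear norm of $D_1$ is at most $\sqrt k$, so
\begin{align}\label{p2}
|\langle W,D_1\rangle|\le\sqrt k\,\|W\|_2\le\frac{\tau\sqrt u}r .
\end{align}
By Lemma \ref{gauss}(a), $\|V^\top G\|_F\le\sqrt{rk}+\sqrt{2u}\le(1+\sqrt2)\sqrt u$ except with probability $e^{-u}$. In that case
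\begin{align}\label{p3}
\frac1r|\langle WGG^\top,D_1\rangle|=\frac1r\big|\langle(DV)^\top WG,\,V^\top G\rangle\big|
\le\frac1r\|WG\|_2\|V^\top G\|_F\le\frac{8\tau\sqrt u}r .
\end{align}
Add \eqref{p1}--\eqref{p3} and take a union bound over $\mathcal D$.
\end{proof}

\subsection{Proof of Corollary \ref{cor2}}
\begin{proof}
Take $r=\lceil C\sqrt{s\log(n)/\epsilon}\,\rceil$ with $C$ a large absolute constant. All the minimizers exist, since $\cF$ is a finite union of subspaces.

We first replace Lemma \ref{coarse}. Let $h=\min\{\lfloor2s/r\rfloor,n\}$. For large $C$ we have $h\log n\le r/64$ and $h\le r/16$. Apply Lemma \ref{gauss}(c) with $v=r/32$ to each of the at most $n^h$ coordinate subspaces of dimension $h$. Except with probability $e^{-r/64}$, every vector $x$ with at most $h$ nonzero entries satisfies $\|G_0^\top x\|\ge\frac12\sqrt r\,\|x\|$.

The matrix $D=B_0-B_\ast$ has at most $r$ rows with more than $h$ nonzero entries. Setting these rows to zero is a change of rank at most $r$. On the event \eqref{upperstar}, it follows that
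\begin{align*}
t_r(D)\le\frac2{\sqrt r}\|DG_0\|_F\le8\,\opt .
\end{align*}
Thus $t_r(A-B_0)\le9\,\opt$, and Lemma \ref{flat} gives $\rn{W}\le729\,\opt$.

For each set of $\min\{2s,n^2\}$ entries, take a $\frac12$-net, of size at most $5^{2s}$, of the unit sphere of matrices supported on that set. Let $\mathcal D$ be the union of these nets, and let $u=\log(30|\mathcal D|)=\mathcal O(s\log n)$. The norm of a linear functional is at most twice its largest absolute value on a $\frac12$-net. Hence Lemma \ref{subg} gives \eqref{noise} with $\nu=\mathcal O(\sqrt u\,\opt/r)$.

The proof of \eqref{twobounds} needs only \eqref{noise}, so \eqref{goal} holds for large $C$. The failure probability is at most $\frac1{10}+8e^{-r/2}+e^{-r/64}\le\frac13$.
\end{proof}

\subsection{Proof of Theorem \ref{linear}}
\begin{proof}
Put $\eta_j=8q_j/r_j^2$, so that $\eta_0\le1/16$. Step 6 ensures $\eta_{j+1}\le\eta_j/2$. While $q_j\ge1$ we therefore have $r_j^2\ge128$, so $r_j$ is an integer. The number of queries is at most $\sum_j2r_j\le4r$.

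Condition on the rounds before $j$, and consider a single draw of $G$. Since $\tr\Sigma=q_j$, we have $\|(I-\Pi)\Sigma(I-\Pi)\|_2\le q_j/r_j$. Also $\E\,\cT(Y)=Y$, and $\operatorname{Var}(g^\top Mg)\le2\|M\|_F^2$ for a Gaussian vector $g$. For every fixed $Y$ it follows that
\begin{align}
\E\|\cP(\cT Y-Y)\|_F^2&\le\frac2{r_j}\sum_i\|P_i^\top(I-\Pi)Y\|_F^2\nonumber\\
&=\frac2{r_j}\tr\big(Y^\top(I-\Pi)\Sigma(I-\Pi)Y\big)\le\frac{\eta_j}4\|Y\|_F^2 .\label{var}
\end{align}

Summing \eqref{var} over $Y=P_1,\dots,P_{q_j}$ bounds the expected squared Hilbert--Schmidt norm of $\cM-I$ by $\eta_jq_j/4$. Each eigenvalue below $1/2$ contributes more than $1/4$ to this squared norm. Hence $\E\dim\cL_{j+1}\le\eta_jq_j$. By Markov's inequality, the draw is accepted with probability at least $1-8\eta_j\ge1/2$. So \eqref{var} holds for the accepted draw with its right side doubled.

Write $A-C_j=D_j+E_j$ with $D_j\in\cL_j$ and $E_j\perp\cL_j$. Then
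\begin{align*}
A-C_{j+1}=(D_j-\cM^\sharp\cM D_j)+E_j-\cM^\sharp\cP\cT E_j .
\end{align*}
The first term lies in $\cL_{j+1}$, and the last lies in $\cL_j\cap\cL_{j+1}^\perp$. Thus $E_{j+1}=E_j-\cM^\sharp\cP\cT E_j$, and these two summands are orthogonal. Since $\cM^\sharp$ has operator norm at most $2$ and $\cP E_j=0$,
\begin{align*}
\E\|E_{j+1}\|_F^2\le\|E_j\|_F^2+4\,\E\|\cP(\cT E_j-E_j)\|_F^2\le(1+2\eta_j)\|E_j\|_F^2 .
\end{align*}

Initially $\|E_0\|_F=\opt$, and at termination $E_j=A-\hat B$. Keep $E_j$ constant after termination and use the deterministic bound $\eta_j\le2^{-j}\eta_0$. This gives
\begin{align*}
\E\|A-\hat B\|_F^2\le e^{4\eta_0}\opt^2\le(1+5\eta_0)\opt^2 .
\end{align*}
The last claim of the theorem is Markov's inequality for the nonnegative variable $R(\hat B)-\opt^2$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We hide a matrix of small spectral norm in Gaussian noise. As in earlier matvec lower bounds such as \cite{ser}, we use the fact that the unqueried part of the noise stays Gaussian.

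\begin{proof}
\emph{The instance.} Let $a\ge6$ and $b\ge1$ be integers, and let $n=ab$. For an absolute constant $K$, at least half of all $a\times a$ sign matrices have spectral norm at most $K\sqrt a$ \cite[Theorem 4.4.5]{vershynin}. Among these, choose a maximal set $\mathcal S$ whose members differ pairwise in more than $a^2/4$ entries. By Hoeffding's inequality, a Hamming ball of radius $a^2/4$ contains at most a fraction $e^{-a^2/8}$ of all sign matrices. Hence
\begin{align*}
\tfrac12e^{a^2/8}\le|\mathcal S|\le2^{a^2}.
\end{align*}
For $S\in\mathcal S$ let $H_S=22b^{-1/2}\,S\otimes I_b$. For $S\ne S'$ we have
\begin{align*}
\|H_S\|_F=22a,\qquad\|H_S-H_{S'}\|_F\ge22a,\qquad\|H_S\|_2^2\le484K^2a/b .
\end{align*}
These matrices lie in the $a^2$-dimensional space $\cL=\{Y\otimes I_b:Y\in\mathbb R^{a\times a}\}$.

Let $A=H_J+Z$, where $J$ is uniform on $\mathcal S$ and $Z$ is an independent Gaussian matrix. Let $Z_\cL$ be the projection of $Z$ onto $\cL$. By Markov's inequality, with probability at least $5/6$,
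\begin{align}\label{good}
\|Z\|_F^2\le12a^2b^2\qquad\text{and}\qquad\|Z_\cL\|_F^2\le12a^2 .
\end{align}

\emph{Identifying $J$ with probability $1/2$ takes $\Omega(ab)$ queries.} Condition on the algorithm's random seed. By orthogonalizing, we may assume that the right queries are orthonormal, and likewise the left queries.

Consider a new right query $x$, and let $U$ be the span of the earlier left queries. The component of $Ax$ in $U$ is already known. The new data are the numbers $\langle A,yx^\top\rangle$, where $y$ runs through an orthonormal basis of $U^\perp$. The matrices $yx^\top$ are orthonormal, and they are orthogonal to all earlier measurement matrices.

Suppose that $A=H+Z$ for a fixed $H$. By rotation invariance, given the past, the new data are independent normal variables with unit variance and means $y^\top Hx$. Their Kullback--Leibler divergence from the case $H=0$ is at most $\|Hx\|^2/2\le\|H\|_2^2/2$. Left queries are symmetric. By the chain rule, the divergence for the whole transcript is at most $T\|H\|_2^2/2$.

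The mutual information between $J$ and the transcript is therefore at most $242K^2Ta/b$. If $J$ is identified with probability at least $1/2$, Fano's inequality gives
\begin{align*}
\frac{242K^2Ta}{b}\ge\frac12\log|\mathcal S|-\log2\ge\frac{a^2}{32}.
\end{align*}
Thus $T=\Omega(ab)$.

The events \eqref{goal} and \eqref{good} hold together with probability at least $1/2$. It remains to show that on these events the output determines $J$.

\emph{Cases (i) and (ii).} Take $b=\lfloor\epsilon^{-1/2}\rfloor$. In (i), let $a=\lfloor\sqrt{\log_2N}\rfloor$ and $\cF=\{H_S:S\in\mathcal S\}$. In (ii), let $a=\lfloor\sqrt q\rfloor$ and $\cF=\cL$. In both cases $\hat B\in\cL$ and $\|A-\hat B\|_F^2\le(1+3\epsilon)\|Z\|_F^2$. Subtracting $\|Z-Z_\cL\|_F^2$ from both sides gives
\begin{align*}
\|H_J+Z_\cL-\hat B\|_F^2\le\|Z_\cL\|_F^2+3\epsilon\|Z\|_F^2\le48a^2 .
\end{align*}
So $\|\hat B-H_J\|_F\le(\sqrt{48}+\sqrt{12})a<11a$, and the matrix $H_S$ nearest to $\hat B$ is $H_J$. Hence $T=\Omega(a/\sqrt\epsilon)$.

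\emph{Case (iii).} Take $a=\lfloor\sqrt{\log_2N}\rfloor$, $b=\lfloor1/(10\epsilon)\rfloor$ and $\cF=\{bH_S:S\in\mathcal S\}$. By \eqref{good}, $\|A-bH_J\|_F\le26ab$. So \eqref{goal} implies
\begin{align*}
R(\hat B)-R(bH_J)\le3\epsilon(26ab)^2\le203\,a^2b .
\end{align*}
For $S\ne J$, put $d=\|H_J-H_S\|_F\ge22a$. Since $H_S$ and $H_J$ have equal norms,
\begin{align*}
R(bH_S)-R(bH_J)=bd^2+2b\langle Z_\cL,H_J-H_S\rangle\ge bd\,(d-2\sqrt{12}\,a)\ge330\,a^2b .
\end{align*}
Therefore $\hat B=bH_J$, and $T=\Omega(a/\epsilon)$.
\end{proof}

\end{document}
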